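# An integral formula for Heaviside networks from smoothness along hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integral formula of Kainen, Kůrková and Vogt is proved for continuous, compactly supported functions of $d\ge2$ variables under a hypothesis on their restrictions to hyperplanes. For such functions the hypothesis is strictly weaker than membership in the Sobolev space $H^{(d+1)/2}$, or in its known $L^p$ counterparts for $1<p<2$. Suppose, in particular, that the restrictions have $(d+1)/2$ derivatives and $a$ logarithmic derivatives in $L^2$, with a norm whose $r$-th power is integrable over the set of hyperplanes. This is shown to guarantee the formula if and only if $r\ge1$ and $a\ge\max\{0,1/r-1/2\}$. The logarithm is forced by sets of Nikodym type.

**Keywords:** One-hidden-layer network, Heaviside function, integral formula, Radon transform, restriction to hyperplanes, Sobolev space, Nikodym set.

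## 1 Introduction

With $\vartheta$ the Heaviside function, the formula

$$f(x)=\int_{S^{d-1}\times\mathbb R}w(e,b)\,\vartheta(e\cdot x+b)\,de\,db\tag{1}$$

presents $f$ as the output of a network that has one perceptron for every half-space. Formulas of this kind yield density theorems (see, e.g., Ito [10]). When $w$ is integrable, they also yield rates of approximation by finite networks (see, e.g., Barron [1]).

Kůrková, Kainen and Kreinovich [15] proved (1) for compactly supported $f\in C^d$ with $d$ odd. Kainen, Kůrková and Vogt [11] treated every $d$ for compactly supported $f\in C^{d+2}$, and later relaxed the hypotheses and estimated the weight [12, 13]. For related activation functions, representability has been described through the Radon transform (see Ongie et al. [19], Parhi and Nowak [20]).

Put $s=(d+1)/2$. Mao, Siegel and Xu [17] showed that on a ball $s$ derivatives in $L^2$ suffice. He and Tian [8] showed that on bounded domains $1+(d-1)/p$ derivatives in $L^p$ suffice for $1<p\le2$. Li and Wang [16] treated Besov spaces with $p\le1$, for positive powers of the rectifier.

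A function lies in $H^s$ exactly when the $H^s$ norms of its restrictions to hyperplanes are *square* integrable. We prove a representation theorem for continuous, compactly supported functions that allows much worse behavior on a small set of hyperplanes (Theorem 1). It shows that integrable norms suffice, at the price of half a logarithmic derivative. We then prove that this exponent of the logarithm is exact (Theorem 2). Finally, we show that every estimate of the weight by the sizes of smooth dyadic pieces implies the same condition without the logarithm (Theorem 3).

## 2 Preliminaries

### 2.1 Heaviside networks and their weights

Throughout, $d\ge2$ and $s=(d+1)/2$. We set $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise. A point $(e,b)$ of $P=S^{d-1}\times\mathbb R$ is identified with the oriented hyperplane $H=\{x:e\cdot x+b=0\}$, which bounds $H^+=\{x:e\cdot x+b\ge0\}$. We write $dH=de\,db$, and $|E|$ for the measure of a set $E$. Positive constants $c,C$ may depend on $d$, on fixed exponents, and on the diameter of the support of the target function.

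Let $\hat f(\xi)=\int f(x)\exp(-i\xi\cdot x)\,dx$. The *weight* $w_f$ is the filtered Radon transform determined by

$$\int_{\mathbb R}w_f(e,b)\exp(-i\tau b)\,db=-\tfrac i2(2\pi)^{1-d}\,\tau|\tau|^{d-1}\hat f(-\tau e).\tag{2}$$

For odd $d$ and smooth $f$, it is a constant multiple of the integral over $H$ of the $d$-th normal derivative of $f$, as in [15]. The next lemma is a scaled form of the known $L^2$ estimate [8, 17].

**Lemma 1.** *Let $f\in C^\infty$ be supported in a ball of radius $R$. Then (1) holds everywhere with $w=w_f$, and $\|w_f\|_1\le C_dR^{1/2}\||\xi|^s\hat f\|_2$.*

**Proof.** Both sides of the estimate are invariant under translations and dilations, so take the unit ball. By Plancherel's theorem and polar coordinates, $\|w_f\|_2=C\||\xi|^s\hat f\|_2$. This controls the region $|b|\le2$.

The function $\hat f(-\tau e)$ is the Fourier transform of $b\mapsto\int_Hf$, which vanishes for $|b|>1$. The multiplier in (2) is homogeneous of degree $d$. Hence $|w_f(e,b)|\le C|b|^{-d-1}\|f\|_1$ for $|b|>2$. Poincaré's inequality gives $\|f\|_1\le C\||\xi|^s\hat f\|_2$, which completes the estimate.

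Finally, $w_f=-\partial_bF$, where $F(e,\cdot)$ has Fourier transform $\frac12(2\pi)^{1-d}|\tau|^{d-1}\hat f(-\tau e)$ and vanishes at infinity. The right side of (1) is therefore $\int F(e,-e\cdot x)\,de$. This equals $f(x)$ by Fourier inversion in polar coordinates. □

### 2.2 Restrictions, differences, and bumps

Let $f$ be continuous with compact support, and let $f_H$ be its restriction to $H\cong\mathbb R^{d-1}$. For $a\in\mathbb R$ and $0<r<\infty$, put

$$N_af(H)^2=\int_{\mathbb R^{d-1}}|\widehat{f_H}(\xi)|^2(1+|\xi|)^{2s}\log^{2a}(2+|\xi|)\,d\xi,\qquad \|f\|_{r,a}=\|N_af\|_{L^r(P)}.$$

With $\Delta_hf(x)=f(x+h)-f(x)$, define

$$D=D(x,h)=\frac{|\Delta_h^{d+1}f(x)|}{|h|}.$$

Consider triples $(H,x,h)$ with $x\in H$ and $h$ parallel to $H$. They carry the measure $d\omega=dh\,dx\,dH$, where $dh$ and $dx$ are $(d-1)$-dimensional. By Fubini's theorem and polar coordinates,

$$\int F(x,h)\,|h|\,d\omega=|S^{d-2}|\int_{\mathbb R^d}\int_{\mathbb R^d}F(x,h)\,dh\,dx\qquad(F\ge0).\tag{3}$$

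Applying (3) to $F=D^2|h|^{1-2d}$ shows that $\|f\|_{2,0}$ is equivalent to $\|f\|_{H^s}$.

All dyadic cubes $Q$ below have side $\ell_Q\le1$. We write $x_Q$ for the center, $\kappa Q$ for the concentric cube of side $\kappa\ell_Q$, and

$$j_Q=1+\log_2(1/\ell_Q),\qquad Q^*=\{H\in P:H\cap9Q\ne\emptyset\}.$$

A *bump* on $Q$ is a $C^\infty$ function $\phi_Q$ supported in $3Q$ with $|\partial^\beta\phi_Q|\le\ell_Q^{-|\beta|}$ for $|\beta|\le d+1$. The following estimates are standard (cf. [7]).

**Lemma 2.** *A finite sum $f=\sum c_Q\phi_Q$, with one bump per cube, satisfies*

$$\|f\|_{H^s}^2\le C\sum_Q c_Q^2\ell_Q^{-1},\qquad N_0f(H)^2\le C\sum_{3Q\cap H\ne\emptyset}c_Q^2\ell_Q^{-2}.$$

**Proof.** Let $g_j$ be the part of the sum with $\ell_Q=2^{-j}$, and let $A_j^2=2^j\sum_{\ell_Q=2^{-j}}c_Q^2$. Bounded overlap gives $\|g_j\|_{H^\sigma}\le C2^{j(\sigma-s)}A_j$ for $\sigma=0$ and $\sigma=d+1$, and hence for $\sigma=s\pm1$. Thus $|\langle g_j,g_{j'}\rangle_{H^s}|\le C2^{-|j-j'|}A_jA_{j'}$, and summation gives the first estimate. The same argument in dimension $d-1$ gives the second. □

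By Lemmas 1 and 2, if all the cubes lie in a ball of radius $R$, then

$$\|w_f\|_1\le CR^{1/2}\Big(\sum c_Q^2\ell_Q^{-1}\Big)^{1/2}.\tag{4}$$

In particular, the weight of a single bump has norm at most $C$.

Let $\mathbb P_Q$ be the restriction of $|h|\,d\omega$ to $\{x\in9Q,\ |h|\le9\sqrt d\,\ell_Q\}$, normalized to be a probability measure, and let $\mathbb E_Q$ be its expectation. By (3), the normalizing factor is $C\ell_Q^{-2d}$. Consequently

$$\mathbb P_Q(H\in E)\le C\ell_Q^{-1}|E\cap Q^*|\qquad(E\subset P).\tag{5}$$

We use Whitney's inequality in its averaged form (see [4] and [9, Appendix]). For $0<p<\infty$ and any cube $Q$ of side $\ell$,

$$\inf_\pi\int_Q|f-\pi|^p\le C\ell^{-d}\int_{|h|\le\sqrt d\,\ell}\int_Q|\Delta_h^{d+1}f(x)|^p\,dx\,dh,$$

where $\pi$ ranges over polynomials of degree at most $d$ in each variable. The next construction follows the method of DeVore and Popov [4].

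**Lemma 3.** *Let $f$ be continuous with compact support. There are smooth functions $f_j$, supported in one compact set and converging uniformly to $f$, such that $\|w_{f_0}\|_1\le C\|f\|_1$ and*

$$f_{j+1}-f_j=\sum_{\ell_Q=2^{-j}}c_Q\phi_Q,\qquad (c_Q/\ell_Q)^{1/4}\le C\,\mathbb E_QD^{1/4}.$$

*Here the $\phi_Q$ are bumps, $c_Q\ge0$, and $c_Q=0$ unless $9Q$ meets the support of $f$.*

**Proof.** At each scale take a smooth partition of unity $\zeta_Q$, with $\zeta_Q$ supported in $3Q$, obtained by translating and dilating one function. Let $\pi_Q$ minimize $\int_{9Q}|f-\pi|^{1/4}$, and put $f_j=\sum_{\ell_Q=2^{-j}}\zeta_Q\pi_Q$.

All quasi-norms on our space of polynomials are equivalent. So on $9Q$ the function $|\pi_Q-f(x_Q)|$ is at most $C$ times the oscillation of $f$ there, which gives uniform convergence. For unit cubes, $\zeta_Q\pi_Q$ is likewise a bump multiplied by at most $C\int_{9Q}|f|$. This gives the bound for $w_{f_0}$.

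Next,

$$f_{j+1}-f_j=\sum_Q\sum_{Q'}\zeta_Q\zeta_{Q'}(\pi_{Q'}-\pi_Q),$$

where $\ell_Q=2\ell_{Q'}=2^{-j}$ and $3Q'$ meets $3Q$. For these pairs $9Q'\subset9Q$, and therefore

$$\int_{9Q'}|\pi_{Q'}-\pi_Q|^{1/4}\le2\int_{9Q}|f-\pi_Q|^{1/4}.$$

Hence the inner sum equals $c_Q\phi_Q$ with $c_Q^{1/4}=C\ell_Q^{-d}\int_{9Q}|f-\pi_Q|^{1/4}$. Whitney's inequality and (3) finish the proof. □

## 3 Integral representation from smoothness along hyperplanes

### 3.1 The Representation theorem

Our main result allows the contribution of each hyperplane to be discounted by an arbitrary integrable function.

**Theorem 1.** *Let $d\ge2$, and let $f:\mathbb R^d\to\mathbb R$ be continuous with compact support. Suppose that for some integrable $\rho:P\to(0,\infty)$,*

$$\mathcal E=\int\min\Big\{D,\ D^2,\ \frac{\log(2+1/|h|)}{\rho(H)}\,D^2\Big\}\,\frac{d\omega}{|h|^{2d-2}}<\infty.\tag{6}$$

*Then (2) defines a function $w_f\in L^1(P)$, and*

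$$f(x)=\int_{S^{d-1}\times\mathbb R}w_f(e,b)\,\vartheta(e\cdot x+b)\,de\,db\qquad\text{for every }x\in\mathbb R^d.$$

*Moreover, $\|w_f\|_1\le C\big(\|f\|_1+\mathcal E+(1+\|\rho\|_1)^{1/2}\mathcal E^{1/2}\big)$.*

The following special case involves no auxiliary function. For $r=2$ it is the known $H^s$ theorem.

**Proposition 1.** *Let $1\le r\le2$ and $a=1/r-1/2$. Every continuous, compactly supported $f$ with $\|f\|_{r,a}<\infty$ satisfies (6), and $\|w_f\|_1\le C\|f\|_{r,a}$.*

The proof of Theorem 1 rests on a version of (4) in which the radius is replaced by the measure of a set of hyperplanes. It uses Frostman's construction and the $L^2$ overlap argument familiar from projection theorems and Kakeya estimates [3, 18].

**Lemma 4.** *Let $E\subset P$ and $\theta>0$. Let $\mathcal F$ be a finite family of dyadic subcubes of a unit dyadic cube, each satisfying $|E\cap Q^*|\ge\theta\ell_Q$. Then $g=\sum_{Q\in\mathcal F}c_Q\phi_Q$ satisfies*

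$$\|w_g\|_1\le C\theta^{-1}|E|^{1/2}\Big(\sum_{Q\in\mathcal F}j_Q\,c_Q^2\,\ell_Q^{-1}\Big)^{1/2}.$$

**Proof.** For $n\ge0$ let $\mathcal F_n=\{Q\in\mathcal F:2^n\le j_Q<2^{n+1}\}$. Choose numbers $m_Q\ge0$, $Q\in\mathcal F_n$, with the largest possible sum $M_n$ subject to

$$\sum_{Q\in\mathcal F_n,\ Q\subset R}m_Q\le\ell_R\qquad\text{for every dyadic cube }R.\tag{7}$$

Every $Q\in\mathcal F_n$ lies in some $R$ for which equality holds, since otherwise $m_Q$ could be increased. The maximal such cubes $R$ are disjoint, and their sides add up to $M_n$.

Put $M=\sum_n2^{-n}M_n$. Applying (4) in each maximal cube, and then the Cauchy–Schwarz inequality twice, gives

$$\|w_g\|_1\le C\sum_nM_n^{1/2}\Big(\sum_{\mathcal F_n}c_Q^2\ell_Q^{-1}\Big)^{1/2}\le CM^{1/2}\Big(\sum_{\mathcal F}j_Qc_Q^2\ell_Q^{-1}\Big)^{1/2}.$$

It remains to prove that $M\le C\theta^{-2}|E|$. Define

$$G_n=\sum_{Q\in\mathcal F_n}m_Q\ell_Q^{-1}1_{Q^*},\qquad G=\sum_n2^{-n}G_n,$$

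so that $\int_EG\ge\theta M$.

If $H\in Q^*\cap Q'^*$, then $|e\cdot(x_Q-x_{Q'})|\le C\max(\ell_Q,\ell_{Q'})$. For each such $e$, the bias lies in an interval of length $C\min(\ell_Q,\ell_{Q'})$. Hence

$$|Q^*\cap Q'^*|\le\frac{C\ell_Q\ell_{Q'}}{\ell_Q+\ell_{Q'}+|x_Q-x_{Q'}|}.$$

Fix $Q\in\mathcal F_n$. By (7), the cubes $Q'\in\mathcal F_{n'}$ for which the denominator is at most $t$ have $\sum m_{Q'}\le Ct$. The denominator lies between $\ell_Q$ and $C$, so it has at most $Cj_Q$ dyadic sizes. It follows that $\int G_nG_{n'}\le C2^nM_n$, and

$$\|G\|_2^2\le C\sum_{n\le n'}2^{-n-n'}2^nM_n\le CM.$$

Thus $\theta M\le|E|^{1/2}\|G\|_2\le C|E|^{1/2}M^{1/2}$. □

**Proof of Theorem 1.** Take the decomposition of Lemma 3. Let $\Psi$ denote the minimum in (6), and put $\varepsilon_Q=\ell_Q\mathbb E_Q\Psi$. For fixed $x$ and $h$, the sum of $\ell_Q^{1-2d}|h|$ over the cubes with $x\in9Q$ and $|h|\le9\sqrt d\,\ell_Q$ is at most $C|h|^{2-2d}$. Therefore

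$$\sum_Q\varepsilon_Q\le C\mathcal E.\tag{8}$$

We sort the cubes by level sets, as in the atomic decomposition of Chang and Fefferman [2]. Fix $Q$ with $t=c_Q/\ell_Q>0$. If $c_0>0$ is a small enough constant, there is an integer $i=i(Q)\ge0$ with

$$\mathbb P_Q(D\ge c_04^it)\ge2^{-i}.$$

Otherwise we would have $\mathbb E_QD^{1/4}\le(c_0t)^{1/4}\big(1+\sum_{i\ge0}4^{(i+1)/4}2^{-i}\big)$, contrary to Lemma 3.

Let $k=k(Q)$ be the least integer $k\ge0$ with $\mathbb P_Q(\rho>2^k)\le2^{-i-1}$. With probability at least $2^{-i-1}$, both $D\ge c_04^it$ and $\rho\le2^k$. Also $\log(2+1/|h|)\ge cj_Q$ on the support of $\mathbb P_Q$. Hence

$$\varepsilon_Q\ge c\,2^{-i}\ell_Q\min\{4^it,\ 16^it^2,\ 16^it^2j_Q2^{-k}\}.$$

When $k=0$, the third entry is at least the second. So each cube can be assigned to one of three classes:

1. $c_Q\le C\varepsilon_Q$;
2. $c_Q^2\ell_Q^{-1}\le C\varepsilon_Q$;
3. $k\ge1$ and $j_Qc_Q^2\ell_Q^{-1}\le C2^k8^{-i}\varepsilon_Q$.

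Let $\mathcal F$ be any finite family of these cubes, let $g=\sum_{\mathcal F}c_Q\phi_Q$, and put $\varepsilon=\sum_{\mathcal F}\varepsilon_Q$. The first class contributes at most $C\varepsilon$ to $\|w_g\|_1$, by the triangle inequality. The second contributes at most $C\varepsilon^{1/2}$, by (4).

In the third class, fix $i$ and $k$. Let $\varepsilon_{i,k}$ be the corresponding part of $\varepsilon$, and let $E_k=\{\rho>2^{k-1}\}$. The minimality of $k$ and (5) give $|E_k\cap Q^*|\ge c2^{-i}\ell_Q$. Apply Lemma 4 in each of the boundedly many unit cubes involved. The contribution of these cubes is at most

$$C2^i|E_k|^{1/2}(2^k8^{-i}\varepsilon_{i,k})^{1/2}=C\big(2^{-i}2^k|E_k|\big)^{1/2}\varepsilon_{i,k}^{1/2}.$$

Since $\sum_k2^k|E_k|\le4\|\rho\|_1$, summing over $i$ and $k$ yields

$$\|w_g\|_1\le C\big(\varepsilon+(1+\|\rho\|_1)^{1/2}\varepsilon^{1/2}\big).\tag{9}$$

By (8) and (9), the weights $w_{f_j}$ form a Cauchy sequence in $L^1(P)$, and their limit obeys the stated bound. The limit satisfies (2) for almost every $e$, because $\hat f_j\to\hat f$ uniformly. Formula (1) holds for each $f_j$ by Lemma 1, and it passes to the limit at every $x$. □

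**Proof of Proposition 1.** Normalize $\|f\|_{r,a}=1$ and write $N=N_af$. Put $\rho=N^r$ where $0<N<\infty$, and extend it to a positive function with $\|\rho\|_1\le2$. Hyperplanes with $N=0$ contribute nothing to (6).

Since $0\le2a\le1$, we have $\Psi\le D^2\log^{2a}(2+1/|h|)\,\rho^{-2a}$. Splitting the integral at $|h|=1/(1+|\xi|)$ gives

$$\int_{\mathbb R^{d-1}}\frac{|\exp(i\xi\cdot h)-1|^{2d+2}}{|h|^{2d}}\log^{2a}(2+1/|h|)\,dh\le C(1+|\xi|)^{2s}\log^{2a}(2+|\xi|).$$

By Plancherel's theorem on each hyperplane, $\mathcal E\le C\int N^2\rho^{-2a}\,dH=C\int N^r\,dH=C$. The Cauchy–Schwarz inequality on each hyperplane gives $\|f\|_1\le C\int N\,dH\le C$. Now apply Theorem 1. □

We next compare Theorem 1 with earlier hypotheses. By (3), condition (6) holds for every $\rho$ if

$$\int_{\mathbb R^d}\int_{\mathbb R^d}\min\{D,D^2\}\,|h|^{1-2d}\,dh\,dx<\infty.\tag{10}$$

The functions satisfying (10) form a linear space.

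**Proposition 2.** *Let $\sigma=1+(d-1)/p$. Condition (10) holds for compactly supported members of the Besov spaces $B^\sigma_{p,p}$, $1\le p\le2$, and of the Bessel potential spaces $H^\sigma_p$, $1<p<2$. There is a continuous, compactly supported $f$ with $\|f\|_{1,1/2}<\infty$ for which (10) fails.*

**Proof.** We have $\min\{D,D^2\}\le D^p$, and $\iint D^p|h|^{1-2d}$ is the $p$-th power of the usual seminorm of $B^\sigma_{p,p}$.

Next let $f$ be the Bessel potential of order $\sigma$ of $g\in L^p$, and let $G\in L^p$ be the Hardy–Littlewood maximal function of $g$. The derivatives of order $l$ of the Bessel kernel are $O(|y|^{\sigma-d-l})$. Splitting the convolution at $|y|=2(d+1)|h|$ therefore gives

$$D(x,h)\le C|h|^{(d-1)/p}\sum_{l=0}^{d+1}G(x+lh).$$

After a translation in $x$, substitute $u=|h|^{(d-1)/p}G(x)$ in each term. The integral (10) is then at most $C\|G\|_p^p\int_0^\infty\min\{u,u^2\}u^{-p-1}du$, which is finite for $1<p<2$.

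For the last claim, fix $s<\gamma<s+\frac12$, and let $f$ be $|x|^\gamma\cos(1/|x|)$ times a smooth cutoff equal to $1$ near the origin. Split $f$ smoothly into pieces on dyadic shells $|x|\approx R$. A piece has derivatives of order $l$ of size $O(R^{\gamma-2l})$. Its restrictions thus have $N_{1/2}\le CR^{\gamma-s-1}\log^{1/2}(2+1/R)$, and they vanish outside a set of hyperplanes of measure $CR$. Since $\gamma>s$, summation gives $\|f\|_{1,1/2}<\infty$.

On the other hand, for $|x|\approx R$ and $|h|\approx R^2$,

$$\Delta_h^{d+1}f(x)=|x|^\gamma\operatorname{Re}\Big[\exp(i/|x|)\big(\exp(-ix\cdot h/|x|^3)-1\big)^{d+1}\Big]+o(R^\gamma).$$

So $D\ge cR^{\gamma-2}$ on a fixed proportion of these pairs. They contribute at least $c\min\{R^{\gamma-d},R^{2\gamma-d-2}\}$ to (10), and this tends to infinity as $R\to0$. □

For compactly supported functions and $d\ge2$, Theorem 1 therefore contains the smoothness hypotheses of [11] and [15], and the Heaviside cases of [17] and [8]. It also contains the Heaviside analogues of the spaces in [16], which embed in $B^d_{1,1}$. The example in Proposition 2 is not even a finite sum of functions from these classes.

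### 3.2 Sharpness

**Theorem 2.** *Let $d\ge2$, $0<r<\infty$ and $a\in\mathbb R$. If*

$$r\ge1\quad\text{and}\quad a\ge\max\{0,\ 1/r-1/2\},$$

*then every continuous, compactly supported $f$ with $\|f\|_{r,a}<\infty$ satisfies (1) everywhere, with $w=w_f\in L^1(P)$.*

*For every other pair $(r,a)$ there is such an $f$, supported in a ball $B$, that does not agree almost everywhere on $B$ with $\int\vartheta(e\cdot x+b)\,d\mu(e,b)$ for any finite signed measure $\mu$.*

The counterexample needs a planar configuration and a wave to place on it.

A *tile* consists of an interval $I=(t_0,t_0+\eta)\subset(0,1)$, an affine function $L$ of one variable, and a width $\delta>0$. Its *box* and its *tube* are

$$A=\{(t,y):t\in I,\ |y-L(t)|<\delta\},$$

$$T=\{(x_1,x_2):|x_1+tx_2-L(t)|<\delta\text{ for all }t\in I\}.$$

For $t\in\mathbb R$, let $T(t)=\{x_1+tx_2:(x_1,x_2)\in T\}$. This is an interval of length at least $\delta(1+|t|)$. The *unit tile* has $I=(0,1)$, $L=0$ and $\delta=1$.

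The next lemma is a quantitative construction of Nikodym type. Its first step is a Perron tree, in the form used by Keich [14].

**Lemma 5.** *Let $K\ge2$ and $m,n\ge1$ be integers. There are $J=(K^24^n)^m$ tiles, all with $\eta=K^{-m}$ and $\delta=(32K4^n)^{-m}$, whose boxes are disjoint, whose tubes lie in the tube of the unit tile, and which satisfy*

$$\Big|\bigcup_{i:\ t\notin5I_i}T_i(t)\Big|\le\frac{CK^2m\,(1+|t|)}{n}\qquad\text{for every }t\in\mathbb R.\tag{11}$$

**Proof.** Put $\tau_l=\min\{l/n,1\}-\frac12$ and $\delta_0=4^{-n-1}$. For $\epsilon\in\{0,1\}^{2n}$, let

$$L_\epsilon(t)=\sum_{l=1}^{2n}\epsilon_l2^{-l}(1-\tau_lt).$$

For $0\le t\le1$, the factors $1-\tau_lt$ lie in $[\frac12,\frac32]$ and do not increase with $l$. So the values $L_\epsilon(t)$ lie in $[0,\frac32]$ and are at least $2\delta_0$ apart. The tiles $((0,1),L_\epsilon,\delta_0)$ thus have disjoint boxes.

For each of these tiles, $T(t)$ lies within $\delta_0(1+2|t|)$ of $L_\epsilon(t)$. If $|t|\ge2$, choose $0\le k\le n$ with $|\tau_k-1/t|\le1/n$. Then

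$$\sum_{l>k}2^{-l}|1-\tau_lt|\le\frac{|t|}n\sum_{l>k}2^{-l}(l-k+1)\le\frac{3\cdot2^{-k}|t|}{n}.$$

Grouping the tiles by their first $k$ digits shows that the union of the intervals $T(t)$ has length at most $C|t|/n$.

Define the *children* of the unit tile, for integers $0\le q,q'<K$ and all $\epsilon$, by

$$I=\Big(\frac qK,\frac{q+1}K\Big),\qquad L(t)=\frac{2q'+L_\epsilon(Kt-q)}{8K},\qquad\delta=\frac{\delta_0}{8K}.$$

Their boxes are disjoint. Points of their tubes satisfy $|x_1+tx_2|\le3/8$ for $0\le t\le1$, so their tubes and boxes lie in those of the unit tile. If $t\notin5I$, then $|Kt-q|\ge2$. This proves (11) for $m=1$.

Define the children of a general tile by transporting these children with the map

$$(t,y)\mapsto\big(t_0+\eta t,\ L(t_0+\eta t)+\delta y\big),$$

and take the $m$-th generation. Only (11) remains to be checked.

For a final tile with $t\notin5I_i$, consider the first of its ancestors in generations $1,\dots,m$ for which $t\notin5I$. The ancestors in generation $1$ contribute at most $CK^2(1+|t|)/n$.

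In any later generation, the parent of such an ancestor has $t\in5I$. If this parent has width $\delta'$, its relevant children contribute at most $CK^2\delta'/n$. At most five intervals $I$ of the parents' generation have $t\in5I$. Over each of them the parents' widths add up to at most $1$, because their boxes are disjoint. So each later generation contributes at most $CK^2/n$. □

Write $x=(x_1,x_2,x'')$. A hyperplane with $e_1\ne0$ has an equation

$$x_1+tx_2+v\cdot x''=y,\tag{12}$$

and for each orientation $dH=(1+t^2+|v|^2)^{-(d+1)/2}\,dt\,dv\,dy$. When $d=2$, the variables $x''$ and $v$ are absent.

**Lemma 6.** *Let $z=-(1,\frac12,0,\dots,0)$. There is a nonzero real $\chi\in C_c^\infty(\{|x|<\frac12\})$ such that, for $\lambda\ge2$, the function*

$$u_\lambda(x)=\lambda^{-s}\chi(x)\cos(\lambda|x-z|)$$

*satisfies $\lambda^{2s}\big|\int_{H^+}u_\lambda\big|\le C$ for every $H$. The bound improves to $C/\lambda$ unless $H$ has the form (12) with $0<t<1$ and $|y|<1$.*

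**Proof.** Choose an open ball $U$ about $0$, of radius less than $\frac12$, so small that for each $x\in U$ the hyperplane through $x$ normal to $x-z$ has the stated form. Take $\chi$ supported in $U$.

Let $\Phi=|x-z|$, so that $|\nabla\Phi|=1$. Integrating by parts $d+1$ times along $\nabla\Phi$ gives

$$\int_{H^+}\chi\exp(i\lambda\Phi)=\sum_{l=1}^{d+1}\lambda^{-l}\int_H(e\cdot\nabla\Phi)\,\chi_l\exp(i\lambda\Phi)+O(\lambda^{-d-1}),$$

where the $\chi_l$ are fixed smooth functions supported in $\operatorname{supp}\chi$.

On $H$ we have $\Phi=(\operatorname{dist}(z,H)^2+|Y|^2)^{1/2}$, with $Y$ measured from the foot of the perpendicular from $z$. If the foot lies in $U$, it is the only critical point and is uniformly nondegenerate. Stationary phase then bounds each integral over $H$ by $C\lambda^{-(d-1)/2}=C\lambda^{1-s}$.

If the foot lies outside $U$, the tangential gradient of $\Phi$ is bounded below on $\operatorname{supp}\chi$. The integrals then decay faster than any power of $\lambda$, uniformly in $H$. □

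**Proof of Theorem 2.** The first assertion follows from Proposition 1. For $r>2$ we also use Hölder's inequality, since the hyperplanes meeting a compact set have finite measure.

For the second assertion let $B=\{|x|\le3\}$. Let $X$ be the space of continuous functions supported in $B$ with $\|f\|_X=\|f\|_\infty+\|f\|_{r,a}<\infty$. By Fatou's lemma it is a complete quasi-normed space. For smooth $\psi$ supported in $B$, put $[\psi]=\sup_H|\int_{H^+}\psi|$.

If $f$ is represented on $B$ by $\mu$, then $|\int f\psi|\le\|\mu\|\,[\psi]$. If every $f\in X$ were represented, the uniform boundedness principle would give

$$\Big|\int f\psi\Big|\le C\|f\|_X\,[\psi].\tag{13}$$

We show that (13) fails.

First, $\lambda^{2s}\int u_\lambda^2\to\frac12\int\chi^2>0$ as $\lambda\to\infty$. Next, let $\Theta$ be an invertible affine map whose linear part has norm at most $C/\delta$, where $0<\delta\le1$. Let $\Sigma$ be the support of $u_\lambda\circ\Theta$, and put $\Lambda=\lambda/\delta$. Derivatives of $u_\lambda\circ\Theta$ of order $l$ are $O(\lambda^{-s}\Lambda^l)$, and

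$$(1+|\xi|)^{2s}\log^{2a}(2+|\xi|)\le C\Lambda^{2s}(\log\Lambda)^{2a}(1+|\xi|/\Lambda)^{2d+2}.$$

Therefore

$$N_a(u_\lambda\circ\Theta)(H)^2\le C\delta^{-2s}\log^{2a}(\lambda/\delta)\,\operatorname{area}(H\cap\Sigma).\tag{14}$$

*The case $a<0$.* Take $f=u_\lambda$ and $\psi=\lambda^{2s}f$. Then $\int f\psi\ge c$ and $[\psi]\le C$, while $\|f\|_X\to0$ by (14).

*The case $r<1$.* Take $f(x)=u_\lambda(\lambda x)$ and $\psi=\lambda^{2s+d}f$. Again $\int f\psi\ge c$ and $[\psi]\le C$. By (14), $\|f\|_{r,a}\le C\lambda^{1-1/r}(\log\lambda)^a$, so $\|f\|_X\to0$.

*The case $1\le r<2$ and $0\le a<\alpha$, where $\alpha=1/r-1/2$.* We place waves with random signs on the tubes, in the spirit of Fefferman [5].

Fix $K$ with $K^{\alpha-a}>6$. For large $m$, apply Lemma 5 with $n=K^m$. Then $\eta=1/n$ and $J\delta\eta=32^{-m}$. To the $i$-th tile attach the map

$$\Theta_i(x)=\delta^{-1}\big(x_1+t_0x_2-L(t_0),\ \eta(x_2-L'),\ x''\big),$$

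where $L'$ is the slope of $L$. This map has determinant $\eta\delta^{-d}$. It sends the hyperplane with parameters $(t,v,y)$ to the one with parameters

$$\big((t-t_0)/\eta,\ v,\ (y-L(t))/\delta\big).$$

The support $\Sigma_i$ of $u_\lambda\circ\Theta_i$ lies in $T_i\times\{|x''|<\delta\}\subset B$ and has volume at most $C\delta^d/\eta$.

Take $\lambda=J$ and independent random signs $\epsilon_i$, and set

$$f=\frac1J\sum_i\epsilon_i\,u_\lambda\circ\Theta_i,\qquad\psi=\lambda^{2s}\eta\delta^{-d}\sum_i\epsilon_i\,u_\lambda\circ\Theta_i.$$

The boxes are disjoint, so Lemma 6 gives $[\psi]\le C+CJ/\lambda\le C$ for all signs. Also

$$\mathbb E\int f\psi=\lambda^{2s}\int u_\lambda^2\ge c,\qquad\|f\|_\infty\le C\lambda^{-s}\to0.$$

It remains to show that $\mathbb E\|f\|_{r,a}\to0$ as $m\to\infty$.

Since $\log(\lambda/\delta)\le Cmn$, estimate (14) gives $\mathbb E\,N_af(H)^2\le C(mn)^{2a}V(H)$, where

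$$V(H)=J^{-2}\delta^{-d-1}\sum_i\operatorname{area}(H\cap\Sigma_i),\qquad\int V\,dH\le\frac C{J\delta\eta}=C\,32^m.$$

Write $V=V_1+V_2$, where $V_1$ contains the terms with $t\in5I_i$. For each $i$, the directions with $t\in5I_i$ have measure at most $C/n$. Hence $\int V_1\le C32^m/n$. Moreover $V_1$ vanishes unless $H$ meets $B$.

If $V_2(H)\ne0$, then $y$ lies within $|v|\delta$ of the union in (11). Every component of that union has length at least $\delta(1+|t|)$. So for fixed $(t,v)$, these values of $y$ have measure at most $CK^2m(1+|t|+|v|)/n$. Integrating in $(t,v)$ gives $|\{V_2\ne0\}|\le CK^2m/n$.

Jensen's and Hölder's inequalities now yield

$$\mathbb E\|f\|_{r,a}\le C(mn)^a\,6^m\Big(n^{-1/2}+(K^2m/n)^{\alpha}\Big)\le CKm\,\big(6K^{a-\alpha}\big)^m\longrightarrow0.$$

This contradicts (13). □

### 3.3 The weight operator and size conditions

By Proposition 1, the operator $f\mapsto w_f$ is bounded from the norm $\|\cdot\|_{1,1/2}$ to $L^1(P)$, on continuous functions supported in a fixed ball. It is a right inverse of the integral operator in (1).

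Many smoothness norms, including Besov norms, can be described through the sizes of the coefficients in expansions into bumps [7]. On finite sums of bumps, any condition on these sizes that controls the weight must also control $\|f\|_{1,0}$.

**Theorem 3.** *Fix finitely many numbers $c_Q\ge0$. Suppose that $f=\sum c_Q\phi_Q$ satisfies $\|w_f\|_1\le A$ for every choice of bumps. Then every such $f$ satisfies $\|f\|_{1,0}\le C_dA$.*

**Proof.** Let $\phi_Q^0$ be the translates and dilates of one nonzero radial bump. By (2), their weights are

$$w_Q(e,b)=\ell_Q^{-1}W\big((e\cdot x_Q+b)/\ell_Q\big)$$

for one continuous function $W\ne0$. Applying the hypothesis to the bumps $\pm\phi_Q^0$ and using Khintchine's inequality gives

$$\int_P\Big(\sum c_Q^2w_Q^2\Big)^{1/2}dH\le CA.$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator in $b$. Since $|W|$ is bounded below on some interval, we have $\ell_Q^{-1}\le C(\mathcal M|w_Q|^{1/2})^2$ whenever $H$ meets $3Q$. The operator $\mathcal M$ is bounded on $L^2(\mathbb R;\ell^4)$ [6]. Apply this, for each $e$, to the functions $|c_Qw_Q|^{1/2}$. We obtain

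$$\int_P\Big(\sum_{3Q\cap H\ne\emptyset}c_Q^2\ell_Q^{-2}\Big)^{1/2}dH\le CA.$$

The second estimate of Lemma 2 completes the proof. □

### 3.4 Approximation by finite Heaviside networks

On a ball, a function of the form (1) can be approximated by networks with $n$ Heaviside units with $L^\infty$ error at most $C\|w\|_1n^{-1/2-1/(2d)}$ (Siegel [21]; see also [17]). This rate therefore holds for every function in Theorem 1. For $1\le r\le2$, Proposition 1 bounds the error by

$$C\,\|f\|_{r,\,1/r-1/2}\;n^{-1/2-1/(2d)}.$$

The case $r=2$ is the estimate of [17].

## 4 Discussion

Theorem 1 obtains the integral formula from differences taken along hyperplanes, and it permits large contributions from hyperplanes that form a small set. The logarithm in the hypothesis has a geometric source. A small set of hyperplanes can contain nearly all the hyperplanes through each point of the support of $f$, while the oscillation of $f$ places weight on the remaining ones. Lemma 4 limits this effect, and Lemma 5 shows that the resulting power of the logarithm cannot be lowered.

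Theorem 2 settles the scale $\|\cdot\|_{r,a}$ completely, but we do not claim that (6) is necessary for an individual function. Nor do we claim that it contains Barron's Fourier condition [1], or the endpoint space $W^{d,1}$ reached by density from [12] in odd dimensions. Compact support is assumed throughout, and the dependence of the constants on $d$ has not been tracked.
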